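# Certifying a Well-Conditioned Minimum from Convexity Alone Takes $(\tfrac12+o(1))\,d^2$ Function Values

Claude

*Autonomous unpublished manuscript*

## Abstract

Hayashi's finite-difference mirror descent uses $2d+1$ function values and convexity to enclose the gradient in a box. Its optimality guarantee also uses the condition number. We ask how many exact values certify near-optimality on $\mathbb R^d$ when no condition number, strong convexity constant, or bound on the minimizer is supplied. The points may be placed anywhere, with full knowledge of the objective.

For every smooth strongly convex objective with condition number $o(d^2/\log^2 d)$, the answer is $(\frac12+o(1))d^2$. For fixed $\delta>0$ and large $d$, any $(\frac12-\delta)d^2$ values of such an objective are also taken by a convex function that is unbounded below and has at most twice the smoothness constant. Conversely, $(d^2+9d+2)/2$ suitably placed values certify any positive accuracy.

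The range of condition numbers has the optimal order. For $5d+4\le N\le(\frac12-\delta)d^2$ and large $d$, the least condition number at which some objective admits an $N$-point certificate is $\Theta_\delta(d^2/\log^2(N/d))$.

## 1 Introduction

### 1.1 Problem setting and contributions

An a posteriori certificate turns the values observed during a run into a bound on the optimality gap. Hayashi [1] develops such certificates for mirror descent driven by a general vector field and applies them to coordinate central differences. The zeroth-order information enters through one consequence of convexity: the values at $x$ and $x\pm\epsilon e_i$ confine $\nabla f(x)$ to an explicit box.

The box requires no constants, but the resulting guarantee does. For a $\mu$-strongly convex and $L$-smooth objective, the vector field and the stopping test in [1] use $\kappa=L/\mu$, and the rate term contains the Bregman distance to the minimizer. That paper closes by proposing the study of other deterministic direction sets and weaker assumptions.

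We study whether a better set of evaluation points can remove the need for such prior information. We allow any finite set, so the lower bounds cover all stencils, mirror maps and stepsize rules, together with every value collected along a trajectory. Our contributions are the following.

1. For every objective with $\kappa\le c_\delta d^2/\log^2d$, in sufficiently large dimension, no set of $(\frac12-\delta)d^2$ values certifies any finite gap. This remains true if the verifier is told that the objective is $2L$-smooth and strongly convex with an unspecified constant.
2. For every smooth strongly convex objective, $(d^2+9d+2)/2$ suitably placed values certify an arbitrarily small gap from convexity alone. Hence the constant $\frac12$ is exact.
3. For positive definite quadratics, we prove the lower bound $d(d+1)/2+2$ in every dimension. Thus no $2d+1$ points suffice for them once $d\ge3$.
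4. We construct ill-conditioned objectives with much smaller certificates, including one with $\kappa=8d^2+1$ and $5d+4$ points. For large $d$ and every size from $5d+4$ to $(\frac12-\delta)d^2$, their condition numbers are optimal up to a factor depending only on $\delta$.

The factor $\frac12$ comes from the dimension of the space of symmetric matrices. Roughly, we replace the gradient $\nabla f(x)$ at each observed point by $(I-B)\nabla f(x)$, where $B$ is symmetric and has an eigenvalue equal to one. The new slopes are all orthogonal to the corresponding eigenvector. The main work is to keep them consistent with the observed values while imposing essentially one linear condition on $B$ per point.

### 1.2 Relation to existing work

Kerger [2] proved that deterministic minimization of Lipschitz convex functions on a ball, to accuracy of order $d^{-1/2}$, needs $\Omega(d^2/\log d)$ exact values. This nearly matches Protasov's method [3]. Randomized algorithms and smooth classes are treated in [4–6]. These are worst-case bounds for finding a minimizer of an unknown function. Our bounds concern unconstrained verification. They hold for each individual objective and for points chosen with full knowledge of it.

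Certificates made of subgradients are related to Helly numbers in [7]. Lower bounds on a convex function from its values are constructed in [8] on a known box, from $2d+1$ samples, and in [9] from secant functions. Instance-dependent costs of certification are known for Lipschitz global optimization [10, 11]. We are not aware of an earlier determination of the number of values needed in the present setting.

Several tools come from elsewhere. Lemma 4.2 is a variant of the smooth convex interpolation theorem of Taylor, Hendrickx and Glineur [12]. The random threshold in Lemma 5.1 follows the partitioning idea of [13], and the averaging in Section 5.2 is a Lipschitz partition of unity in the spirit of [14]. Pairing a Gaussian estimate for points with one for slopes is analogous to the Figiel–Lindenstrauss–Milman bound on vertices and facets [15]. The use of Šidák's inequality to obtain $\log(N/d)$ follows Gluskin [16].

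### 1.3 Organization

Sections 2 and 3 state the results, and Section 4 collects the tools. Section 5 proves the main lower bound. Sections 6–8 contain the remaining proofs, and Section 9 discusses the consequences and limitations.

## 2 Certificates from Function Values

The norm $\|\cdot\|$ is Euclidean and logarithms are natural. For $0<\mu\le L$, let $\mathcal F_{\mu,L}$ be the class of $\mu$-strongly convex, $L$-smooth functions on $\mathbb R^d$. It contains the class defined by the uniform Hessian bounds of [1]. The minimizer of $f$ is denoted by $x_*$.

For a finite nonempty set $X\subset\mathbb R^d$, the best gap bound that follows from convexity and the values on $X$ is
$$
\operatorname{gap}(f,X):=\sup\Big\{\min_Xf-\inf_{\mathbb R^d}g:\ g:\mathbb R^d\to\mathbb R\text{ convex},\ g|_X=f|_X\Big\}.
$$
Let $N_{\rm fin}(f)$ be the least size of a set with finite gap. Let $N_0(f)$ be the least $N$ such that $\inf_{|X|\le N}\operatorname{gap}(f,X)=0$. Clearly $N_{\rm fin}(f)\le N_0(f)$.

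**Theorem 2.1 (Lower bound for each objective).** *For every $\delta\in(0,\frac12)$ there are $c_\delta>0$ and $d_\delta$ with the following property. Let $d\ge d_\delta$, let $f\in\mathcal F_{\mu,L}$, and suppose that*
$$
\frac L\mu\le c_\delta\frac{d^2}{\log^2d},\qquad |X|\le\Big(\frac12-\delta\Big)d^2 .
$$
*Then some convex, $2L$-smooth function $g\in C^\infty(\mathbb R^d)$ satisfies $g|_X=f|_X$ and $\inf g=-\infty$.*

**Theorem 2.2 (Upper bound).** *For every $d\ge1$ and $f\in\mathcal F_{\mu,L}$, we have $N_0(f)\le(d^2+9d+2)/2$.*

Consequently, if $L/\mu=o(d^2/\log^2d)$, then both $N_{\rm fin}(f)$ and $N_0(f)$ equal $(\frac12+o(1))d^2$. Certifying any finite gap is asymptotically as expensive as certifying an arbitrarily small one.

For quadratics there is also a bound without a restriction on the dimension.

**Theorem 2.3.** *If $f$ is a quadratic with positive definite Hessian, then $N_{\rm fin}(f)\ge d(d+1)/2+2$.*

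Theorem 2.1 has the following consequence for stopping rules.

**Corollary 2.4.** *Let $d$ and $f$ satisfy the assumptions of Theorem 2.1. Suppose that a deterministic algorithm queries function values and stops with a point $\hat x$ and a finite number $\varepsilon$. Suppose also that $\varepsilon$ bounds the optimality gap of $\hat x$ for every $2L$-smooth strongly convex input, whatever its strong convexity constant. Then the algorithm makes more than $(\frac12-\delta)d^2-1$ queries on input $f$.*

*Proof.* Otherwise, apply Theorem 2.1 to the queries together with $\hat x$. For $0<t<1$, the function $g_t=(1-t)g+tf$ belongs to $\mathcal F_{t\mu,2L}$ and produces the same run. We have $g_t(\hat x)=f(\hat x)$, whereas $\min g_t\to-\infty$ as $t\downarrow0$. This contradicts the validity of $\varepsilon$. ∎

One additional number changes the answer. Let $[\mathbf m-\mathbf r,\mathbf m+\mathbf r]$ be the gradient box of [1] at $x$, and put $\Gamma=\|\mathbf m\|+\|\mathbf r\|$. Then
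$$
f(x)-f(x_*)\le\min\big\{\Gamma^2/(2\mu),\ \Gamma\|x-x_*\|\big\}.
$$
Also, $\mu\epsilon/2\le\mathbf r_1\le L\epsilon/2$ gives $\mu\ge2\mathbf r_1/(\kappa\epsilon)>0$. Thus $2d+1$ values give a computable bound once $\mu$, $\kappa$, or a radius is supplied. Corollary 2.4 shows that the smoothness bound $2L$ cannot play this role.

## 3 Dependence on the Condition Number

The restriction on $L/\mu$ in Theorem 2.1 is necessary. Fix an integer $1\le\ell\le d$, and split $x=(x^1,\dots,x^n)$ into $n=\lceil d/\ell\rceil$ nonempty blocks of dimension at most $\ell$. Define
$$
K:=\{x:\max_j\|x^j\|\le1\},\qquad f_\ell(x):=\frac12\operatorname{dist}(x,K)^2+\frac{\|x\|^2}{16n^2}.
$$

**Theorem 3.1 (Objectives with small certificates).** *The function $f_\ell$ belongs to a class $\mathcal F_{\mu,L}$ with $L/\mu=8n^2+1$, and*
$$
N_0(f_\ell)\le2n\cdot25^\ell+d+2 .
$$
*For $\ell=1$, we have $N_0(f_1)\le5d+4$.*

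For example, take $\ell=\lfloor(\log d)/7\rfloor$ with $d$ large. Then the condition number is at most $400d^2/\log^2d$, and $d^{3/2}$ values suffice.

To describe the whole trade-off, let
$$
\kappa_*(d,N):=\inf\{L/\mu:\ \text{some }f\in\mathcal F_{\mu,L}\text{ has }N_{\rm fin}(f)\le N\}.
$$

**Theorem 3.2.** *Fix $\delta\in(0,\frac12)$. For sufficiently large $d$ and $5d+4\le N\le(\frac12-\delta)d^2$,*
$$
c'_\delta\,\frac{d^2}{\log^2(N/d)}\le\kappa_*(d,N)\le C\,\frac{d^2}{\log^2(N/d)},
$$
*where $c'_\delta>0$ depends only on $\delta$ and $C$ is absolute.*

By Theorem 2.2, $\kappa_*(d,N)=1$ as soon as $N\ge(d^2+9d+2)/2$.

## 4 Preliminaries

### 4.1 Uncertainty sets and interpolation

For $x\in X$, define the uncertainty polyhedron
$$
P_x:=\{s:\ f(z)\ge f(x)+\langle s,z-x\rangle\text{ for all }z\in X\}.
$$
It contains $\partial g(x)$ for every convex $g$ that agrees with $f$ on $X$. It can only shrink when points are added. At the center of a coordinate stencil, it is the box of [1].

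**Lemma 4.1.** *Let $f\in\mathcal F_{\mu,L}$, and let the unit vectors $u_0,\dots,u_d$ be the vertices of a regular simplex. If $X$ contains $x$ and all $x+tu_i$ for some $t>0$, then $\|s-\nabla f(x)\|\le Ltd/2$ for every $s\in P_x$.*

*Proof.* Smoothness gives $\langle s-\nabla f(x),u_i\rangle\le Lt/2$ for each $i$. The simplex contains the ball of radius $1/d$ about the origin. ∎

**Lemma 4.2.** *Let $\Lambda>0$. Suppose that vectors $y$ and $(s_x)_{x\in X}$ satisfy $\langle s_x,y\rangle<0$ for all $x$, and*
$$
f(z)-f(x)-\langle s_x,z-x\rangle>\frac{\|s_x-s_z\|^2}{2\Lambda}\qquad(x,z\in X,\ x\ne z).\tag{1}
$$
*Then some convex, $\Lambda$-smooth, $C^\infty$ function agrees with $f$ on $X$ and is unbounded below.*

*Proof.* Put $h_x(u)=f(x)+\langle s_x,u-x\rangle$ and
$$
\phi=\max_x\Big(h_x+\frac{\|s_x\|^2}{2\Lambda}\Big),\qquad g_0(u)=\min_w\Big(\phi(w)+\frac\Lambda2\|u-w\|^2\Big).
$$
The Moreau envelope $g_0$ is convex and $\Lambda$-smooth, and $h_x\le g_0\le\phi$ for every $x$. For $z\in X$, the choice $w=u-s_z/\Lambda$ gives
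$$
g_0(u)\le\max_x\Big(h_x(u)+\frac{\|s_x-s_z\|^2}{2\Lambda}\Big).
$$
By (1), the right-hand side equals $h_z(u)$ near $z$. Hence $g_0=h_z$ near $z$.

Convolve $g_0$ with an even smooth probability density of sufficiently small support. This preserves convexity, $\Lambda$-smoothness, and the values on $X$. The result is at most $\phi$ plus a constant, and $\phi(ty)\to-\infty$ as $t\to\infty$. ∎

If the left-hand sides of (1) are merely positive, the lemma applies with $\Lambda$ large.

### 4.2 A metric on the observed points

For $f\in\mathcal F_{\mu,L}$, write $\kappa=L/\mu$ and
$$
a_x:=\sqrt\mu\,x,\qquad b_x:=\nabla f(x)/\sqrt L,\qquad \rho(x,z):=\max\{\|a_x-a_z\|,\|b_x-b_z\|\}.
$$
Strong convexity and the standard inequality for smooth convex functions give
$$
f(z)-f(x)-\langle\nabla f(x),z-x\rangle\ge\tfrac12\rho(x,z)^2.
$$
Therefore a slope of the form $s=\sqrt L\,(b_x-v)$ satisfies
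$$
f(z)-f(x)-\langle s,z-x\rangle\ge\tfrac12\rho(x,z)^2-\sqrt\kappa\,|\langle v,a_z-a_x\rangle|.\tag{2}
$$

Balls in the metric $\rho$ are taken as subsets of $X$. For $1\le k<|X|$, let $r_k(x)>0$ be the least radius for which the closed ball about $x$ contains at least $k+1$ points. The corresponding open ball contains at most $k$ points, and $r_k$ is $1$-Lipschitz.

We use the usual Vitali selection. Examine the points in increasing order of $r_k$, and keep a point if its closed ball of radius $r_k$ is disjoint from the balls already kept. The kept points form a set $Y_k$ with $|Y_k|\le|X|/k$. Moreover,
$$
\text{every }x\in X\text{ has some }c\in Y_k\text{ with }r_k(c)\le r_k(x)\text{ and }\rho(x,c)\le2r_k(x).\tag{3}
$$

### 4.3 Gaussian inequalities

Let $\xi$ be a standard Gaussian vector in a Euclidean space. We use three known results.

**(G1)** If $F$ is locally Lipschitz with polynomially bounded gradient and $p\ge2$, then [17]
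$$
(\mathbb E|F(\xi)-\mathbb EF(\xi)|^p)^{1/p}\le\tfrac\pi2\sqrt p\,(\mathbb E\|\nabla F(\xi)\|^p)^{1/p}.
$$

**(G2)** The Gaussian measure of a finite intersection of origin-symmetric slabs is at least the product of their measures [18].

**(G3)** For a closed set $A$ of positive measure, $\Pr(\operatorname{dist}(\xi,A)\ge t)\le e^{-t^2/4}/\Pr(\xi\in A)$ [19].

## 5 Proof of Theorem 2.1

Throughout this section, $d$ is sufficiently large in terms of $\delta$. The letter $C$ denotes constants that depend only on $\delta$ and may change between occurrences. By adding points, we may assume that $N:=|X|=\lfloor(\frac12-\delta)d^2\rfloor$. Set
$$
m=\lfloor\delta^2d/50\rfloor,\quad M=\lceil2d/\delta\rceil,\quad r=r_m,\quad R=r_M,\quad \theta=\sqrt{(\log d)/d}.
$$
Fix a constant $J\ge1$, depending only on $\delta$, such that $M/m\le J$.

Equip the space $\operatorname{Sym}_d$ of symmetric matrices with the Frobenius inner product. Write $u\odot v=(uv^\top+vu^\top)/2$. Then $\|u\odot v\|_F\le\|u\|\|v\|$, and $\langle B,u\odot v\rangle=\langle Bu,v\rangle$ for symmetric $B$.

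### 5.1 Two key lemmas

The first lemma replaces the constraints from all $N^2$ pairs of points by little more than $N$ linear conditions.

**Lemma 5.1.** *There is a constant $\eta\in(0,\frac16)$, depending only on $\delta$, with the following property. There exist a map $\pi:X\to X$ and a subspace $\mathcal W\subset\operatorname{Sym}_d$, containing $I$ and of codimension at least $\delta d^2/2$, such that for all $x,z\in X$:*

*(a) $\rho(x,\pi(x))\le12r(x)$;*

*(b) $b_{\pi(x)}\odot(a_z-a_x)\in\mathcal W$ whenever $\rho(x,z)<\eta r(x)$;*

*(c) $\operatorname{dist}\big(b_{\pi(x)}\odot(a_z-a_x),\mathcal W\big)\le C\rho(x,z)^2$.*

*Proof.* Take $\eta=\delta/(48J^2)$. Call $x$ *sparse* if $R(x)>6r(x)$.

**Step 1: Labelling the points.** For $c\in Y_m$, let
$$
\sigma_c(x)=\frac{\rho(x,c)+r(c)}{r(x)}.
$$
By (3), $\min_c\sigma_c(x)\le3$. Order $Y_m$ arbitrarily and choose $t$ uniformly in $[3,4]$. The label $c(x)$ is the first $c$ with $\sigma_c(x)\le t$. Let $\mathcal E$ consist of all pairs $(c(x),z)$ such that either $z=x$, or $x$ is sparse and $\rho(x,z)<\eta r(x)$.

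Fix $z$, and count the pairs with second entry $z$. There is exactly one unless some sparse $x$ satisfies $\rho(x,z)<\eta r(x)$. For such an $x$, the Lipschitz property gives
$$
R(z)>(6-\eta)r(x)\ge\frac{6-\eta}{1+\eta}\,r(z)\ge5r(z).
$$
Call $c\in Y_m$ a *candidate* if $\sigma_c(z)\le5$. The disjoint closed balls of radii $r(c)$ about the candidates lie in the open ball of radius $R(z)$ about $z$. Hence there are at most $M/m\le J$ candidates.

The numerator and the denominator of $\sigma_c$ each change by less than $\eta r(x)$ between $x$ and $z$. Thus
$$
\min\{\sigma_c(x),\sigma_c(z)\}\le4\quad\Longrightarrow\quad|\sigma_c(x)-\sigma_c(z)|\le\frac{5\eta}{1-\eta}\le6\eta .
$$
It follows that every label paired with $z$ is a candidate. All these labels equal $c(z)$ unless $|t-\sigma_c(z)|\le6\eta$ for some candidate $c$. That event has probability at most $12\eta J$.

The expected number of pairs with second entry $z$ is therefore at most $1+12\eta J^2=1+\delta/4$. Fix $t$ such that
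$$
|\mathcal E|\le(1+\delta/4)N\le N+\delta d^2/8.
$$

**Step 2: Defining the subspace.** Add to $\mathcal E$ all pairs $(c,c')\in Y_m^2$ with $\rho(c,c')+r(c')<R(c)$. By disjointness of the balls, there are at most $J$ of these for each $c$. Their total number is at most $JN/m\le Cd$.

Let $\mathcal W$ be the span of $I$ and the matrices
$$
b_c\odot(a_z-a_c)\quad((c,z)\in\mathcal E),\qquad\qquad b_c\odot v\quad(c\in Y_M,\ v\in\mathbb R^d).
$$
The last family spans at most $dN/M\le\delta d^2/4$ dimensions. Hence
$$
\dim\mathcal W\le N+\tfrac38\delta d^2+Cd\le\tfrac12(1-\delta)d^2,
$$
which gives the required codimension.

**Step 3: Verifying (a)–(c).** If $x$ is not sparse, use (3) to choose $\pi(x)\in Y_M$ within distance $2R(x)\le12r(x)$. All three properties then hold.

If $x$ is sparse, set $\pi(x)=c:=c(x)$. Then $\rho(x,c)\le4r(x)$, which gives (a). In the situation of (b), both $(c,x)$ and $(c,z)$ belong to $\mathcal E$, and we subtract the two generators.

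For (c), we may now assume that $\rho:=\rho(x,z)\ge\eta r(x)$. Put $c'=c(z)$. Since $r(z)\le r(x)+\rho$, the radius $r(c')$ and all distances among $x,z,c,c'$ are at most $C\rho$.

If $(c,c')\in\mathcal E$, write
$$
\begin{aligned}
b_c\odot(a_z-a_x)={}&-b_c\odot(a_x-a_c)+b_c\odot(a_{c'}-a_c)+b_{c'}\odot(a_z-a_{c'})\\
&+(b_c-b_{c'})\odot(a_z-a_{c'}).
\end{aligned}
$$
The first three terms lie in $\mathcal W$, and the last has norm at most $C\rho^2$.

If $(c,c')\notin\mathcal E$, then $R(c)\le\rho(c,c')+r(c')\le C\rho$. By (3), some $c''\in Y_M$ satisfies $\|b_c-b_{c''}\|\le C\rho$. Since $b_{c''}\odot(a_z-a_x)\in\mathcal W$, property (c) follows again. ∎

The second lemma finds a matrix that satisfies these linear conditions and has eigenvalue one, while acting weakly on prescribed data.

**Lemma 5.2.** *Let $\mathcal W\subset\operatorname{Sym}_d$ contain $I$ and have codimension at least $\delta d^2/2$. Suppose we are given at most $d^4$ symmetric matrices $A$, at most $d^4$ vectors $v$, and at most $d^4$ subspaces $E\subset\mathbb R^d$ of dimension at most $m$. Then there are $B\in\mathcal W^\perp$ and a unit vector $y$ with $By=y$ such that, for all the given objects,*
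$$
|\langle B,A\rangle|\le C_1\theta^2\operatorname{dist}(A,\mathcal W),\qquad\|Bv\|\le C_1\theta\|v\|,\qquad\|\operatorname{Proj}_Ey\|\le\tfrac12 .
$$
*Here $C_1>0$ depends only on $\delta$.*

*Proof.* Let $\Pi$ be the orthogonal projection onto $\mathcal W^\perp$, and set $G=\Pi(\xi\xi^\top)$ for a standard Gaussian $\xi\in\mathbb R^d$. For any symmetric $A$, the matrix $\Pi A$ has trace zero because $I\in\mathcal W$. Hence $\langle G,A\rangle=\xi^\top(\Pi A)\xi$ has mean zero and variance $2\|\Pi A\|_F^2$. Summing over orthonormal bases gives
$$
\mathbb E\|G\|_F^2\ge\delta d^2,\qquad\mathbb E\|Gv\|^2\le2d\|v\|^2,\qquad\mathbb E\|\operatorname{Proj}_EG\|_F^2\le2md\le(\delta d/5)^2.\tag{4}
$$

We apply (G1) with $p=6\log d$, followed by Markov's inequality. Each of the following estimates then fails with probability at most $d^{-6}$.

First, $\|\xi\|\le\sqrt d+C\sqrt{\log d}$. The same application of (G1) gives $(\mathbb E\|\xi\|^p)^{1/p}\le2\sqrt d$.

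Second, the gradient of $\xi^\top(\Pi A)\xi$ is $2(\Pi A)\xi$, whose $L^p$ norm is at most $2\sqrt p\,\|\Pi A\|_F$. Thus
$$
|\langle G,A\rangle|\le C\log d\;\operatorname{dist}(A,\mathcal W).
$$

Third, let $F$ be one of $\|G\|_F$, $\|\operatorname{Proj}_EG\|_F$, and $\|Gv\|/\|v\|$ with $v\neq0$. Then $\|\nabla F\|\le2\|\xi\|$ almost everywhere, so $|F-\mathbb EF|\le C\sqrt{d\log d}$. The case $p=2$ of (G1) gives $\operatorname{Var}F\le Cd$. Therefore
$$
|F-(\mathbb EF^2)^{1/2}|\le C\sqrt{d\log d}.
$$

By a union bound, some $\xi$ satisfies all these estimates. Let $\lambda$ be the largest eigenvalue of $G$, with unit eigenvector $y$. Since $\xi^\top G\xi=\|G\|_F^2$, (4) yields
$$
\lambda\ge\frac{\|G\|_F^2}{\|\xi\|^2}\ge\frac{\delta d}2,\qquad\|Gv\|\le C\sqrt{d\log d}\,\|v\|,\qquad\|\operatorname{Proj}_EG\|_F\le\frac{\delta d}4 .
$$
Take $B=G/\lambda$. The first two claims follow, and $\|\operatorname{Proj}_Ey\|=\|\operatorname{Proj}_EGy\|/\lambda\le\frac12$. ∎

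### 5.2 Construction of the unbounded function

**Step 1: Local perturbations of the gradient.** Take $\mathcal W$ and $\pi$ from Lemma 5.1. Let
$$
E_x=\operatorname{span}\{a_z-a_x:\rho(x,z)<r(x)\},
$$
so that $\dim E_x<m$. Let $Q_x$ be the orthogonal projection onto $E_x^\perp$.

Apply Lemma 5.2 to the matrices $b_{\pi(x)}\odot(a_z-a_x)$, the vectors $b_x-b_z$ and $Q_x(a_z-a_x)$, and the subspaces $E_x$, where $x,z$ range over $X$. Each listed vector $v$ then satisfies
$$
|\langle y,v\rangle|=|\langle y,Bv\rangle|\le C_1\theta\|v\|.\tag{5}
$$
Define
$$
v_x:=Bb_{\pi(x)}+20C_1\theta\,r(x)\,Q_xy .
$$
These vectors have the following properties for $x,z\in X$:
$$
\langle v_x,a_z-a_x\rangle=0\quad\text{if }\rho(x,z)<\eta r(x),\tag{6}
$$
$$
|\langle v_x,a_z-a_x\rangle|\le C\theta^2\rho(x,z)^2,\tag{7}
$$
$$
\|v_x-Bb_z\|\le C\theta\,(r(x)+\rho(x,z)),\tag{8}
$$
$$
\langle b_z-v_x,y\rangle<0\quad\text{if }\rho(x,z)\le r(x).\tag{9}
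$$

Indeed, (6) follows from Lemma 5.1(b) and the definition of $Q_x$. For (7), we may assume that $r(x)\le\rho(x,z)/\eta$. The first term of $v_x$ is then controlled by Lemmas 5.1(c) and 5.2, and the second by (5). Property (8) follows from Lemma 5.1(a) and the bound on $B(b_{\pi(x)}-b_z)$. Finally, $By=y$ and $\|Q_xy\|^2\ge\frac34$ give, for $\rho(x,z)\le r(x)$,
$$
\langle b_z-v_x,y\rangle=\langle b_z-b_{\pi(x)},y\rangle-20C_1\theta r(x)\|Q_xy\|^2\le(13-15)C_1\theta r(x),
$$
which proves (9).

**Step 2: Averaging.** To control the smoothness constant, we need perturbations that vary slowly with $x$. Set $q=\lceil2\log d\rceil$. For $c,x\in X$, define
$$
\beta_c(x)=\Big(1-\frac{2\rho(x,c)}{\eta r(c)}\Big)_+,\qquad S_x=\sum_{c}\beta_c(x)^q,
$$
$$
w_c(x)=\frac{\beta_c(x)^q}{S_x},\qquad\bar v_x=\sum_cw_c(x)v_c .
$$
Here $S_x\ge1$, since $\beta_x(x)=1$. If $w_c(x)>0$, then $\rho(x,c)<\eta r(c)/2$. Hence (9) implies
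$$
\langle b_x-\bar v_x,y\rangle<0.\tag{10}
$$
For the same $c$, (6) gives $\langle v_c,a_z-a_x\rangle=\langle v_c,a_z-a_c\rangle$. This vanishes unless $\rho(c,z)\ge\eta r(c)$, in which case $\rho(c,z)\le2\rho(x,z)$. By (7),
$$
|\langle\bar v_x,a_z-a_x\rangle|\le C\theta^2\rho(x,z)^2.\tag{11}
$$

Now fix $x\ne z$, and put $\rho=\rho(x,z)$ and $r_0=\min\{r(x),r(z)\}$. Every $c$ with positive weight at $x$ or $z$ satisfies
$$
r(c)\ge r_0/2,\qquad r(c)+\rho(c,x)\le C(r_0+\rho).
$$
In particular, $|\beta_c(x)-\beta_c(z)|\le C\rho/r_0$ for all $c$. Hölder's inequality gives
$$
\sum_c\beta_c(x)^{q-1}\le N^{1/q}S_x^{1-1/q}\le eS_x,
$$
and the same holds at $z$. Hence $\sum_c|\beta_c(x)^q-\beta_c(z)^q|\le Cq(\rho/r_0)(S_x+S_z)$. Normalizing the two vectors multiplies their $\ell_1$ distance by at most $2/\max\{S_x,S_z\}$. Thus
$$
\sum_c|w_c(x)-w_c(z)|\le\min\{2,\ Cq\rho/r_0\}.
$$
Since $\bar v_x-\bar v_z=\sum_c(w_c(x)-w_c(z))(v_c-Bb_x)$, property (8) gives
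$$
\|\bar v_x-\bar v_z\|\le Cq\theta\rho\le\rho/10\tag{12}
$$
for large $d$.

**Step 3: Interpolation.** Set $s_x=\sqrt L\,(b_x-\bar v_x)$. By (10), $\langle s_x,y\rangle<0$ for all $x$.

The assumption on the condition number says that $\sqrt\kappa\,\theta^2\le\sqrt{c_\delta}$. For $c_\delta$ small enough, (2) and (11) therefore give
$$
f(z)-f(x)-\langle s_x,z-x\rangle\ge\tfrac13\rho(x,z)^2.
$$
For $x\ne z$, (12) gives
$$
\frac{\|s_x-s_z\|^2}{4L}\le\frac{1.21}4\rho(x,z)^2<\tfrac13\rho(x,z)^2.
$$
Lemma 4.2 with $\Lambda=2L$ completes the proof. ∎

## 6 Proof of Theorem 2.2

Let $T(d)=(d^2+9d+2)/2$, so that $T(0)=1$ and $T(d)=T(d-1)+d+4$. We prove by induction on $d$ that, for every $f\in\mathcal F_{\mu,L}$ and $\eta>0$, there are nonempty sets $A\subset X$ with $|X|\le T(d)$ such that:

(i) $\|x-x_*\|\le\eta$ and $\|s\|\le\eta$ for all $x\in A$ and $s\in P_x$;

(ii) for every $y\ne0$, some $x\in A$ satisfies $\min_{s\in P_x}\langle s,y\rangle>0$.

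For $d=0$, a single point suffices. Let $d\ge1$, and translate so that $x_*=0$.

**Step 1: Two opposite gradients.** For $t>0$, let $p_\pm$ minimize $f$ on the hyperplane $H_\pm=\{x:x_1=\pm t\}$. Then $\nabla f(p_\pm)=\pm\alpha_\pm e_1$, where $\alpha_\pm>0$ because $\langle\nabla f(p_\pm),p_\pm\rangle>0$. Comparison with $f(\pm te_1)$ gives $\mu\|p_\pm\|^2\le Lt^2$. We can therefore fix $t$ so small that $\|p_\pm\|\le\eta/4$ and $\alpha_\pm\le\eta/4$.

**Step 2: Directions with $y_1\le0$.** Put $\tau=\alpha_-/(2L)$, and choose $0<\eta'\le\eta/4$ with $\eta'^2\le\tau\alpha_-/4$. Apply the induction hypothesis to $f|_{H_-}$ with tolerance $\eta'$, obtaining $A'\subset X'\subset H_-$. Add the two points $p_-\pm\tau e_1$.

Let $x\in A'$ and $s=(s_1,s')\in P_x$. The component $s'$ lies in the uncertainty polyhedron of the restricted problem, so $\|s'\|\le\eta'$. Since $f(x)\ge f(p_-)$, the two new constraints and smoothness give
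$$
f(p_-)-\eta'^2\pm\tau s_1\le f(p_-\pm\tau e_1)\le f(p_-)\mp\tau\alpha_-+\tfrac12L\tau^2 .
$$
Hence $|s_1+\alpha_-|\le\alpha_-/2$. In particular, $s_1<0$, and (i) holds on $A'$.

Property (ii) now holds whenever $y=(y_1,y')\ne0$ has $y_1\le0$. If $y'\ne0$, use the point supplied by the induction hypothesis. If $y'=0$, use any point of $A'$.

**Step 3: The remaining directions.** The polyhedra $P_x$ with $x\in A'$ are compact. Thus the unit vectors for which (ii) still fails form a compact subset of $\{y_1>0\}$. They all satisfy $y_1\ge\gamma$ for some $\gamma\in(0,1]$.

Add $p_+$ and the $d+1$ points of Lemma 4.1, with a simplex so small that $P_{p_+}$ lies within distance $\gamma\alpha_+/2$ of $\alpha_+e_1$. Then $A=A'\cup\{p_+\}$ satisfies (i) and (ii). We have added at most $d+4$ points, which completes the induction.

**Step 4: The certified gap.** Let a convex function $g$ agree with $f$ on $X$, and choose $s_x\in\partial g(x)$ for $x\in A$. By (ii) and separation, $\sum_x\lambda_xs_x=0$ for some convex weights $\lambda_x$. For every $z$,
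$$
g(z)\ge\sum_x\lambda_x\big(f(x)+\langle s_x,z-x\rangle\big)=\sum_x\lambda_x\big(f(x)+\langle s_x,x_*-x\rangle\big)\ge f(x_*)-\eta^2.
$$
Also, $\min_Xf\le f(x_*)+L\eta^2/2$. Therefore $\operatorname{gap}(f,X)\le(1+L/2)\eta^2$, and $\eta$ was arbitrary. ∎

## 7 Proof of Theorem 2.3

Assume that $\operatorname{gap}(f,X)<\infty$. Let $\mathcal Q$ be the space of polynomials of degree at most two that vanish on $X$. Its dimension $\nu$ is at least $\binom{d+2}2-|X|$, so it suffices to prove that $\nu\le d-1$. We may assume that $\nu\ge1$.

First, $\mathcal Q$ contains no nonzero convex polynomial $\psi$. If such a $\psi$ were negative somewhere, the functions $f+t\psi$ with $t\to\infty$ would make the gap infinite. If $\psi\ge0$, then $X$ lies in a proper affine subspace. In that case $\mathcal Q$ contains a nonconstant affine function, and the previous argument applies to it.

Write $H_\psi=\nabla^2(f+\psi)$. The closed convex set
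$$
\mathcal S=\{\psi\in\mathcal Q:H_\psi\succeq0\}
$$
thus has no nonzero recession direction. It is compact and contains $0$ in its interior.

We claim that each $\psi\in\partial\mathcal S$ satisfies $(z-x)^\top H_\psi(z-x)=0$ for some distinct $x,z\in X$. Suppose not. Then the slopes $s_x=\nabla(f+\psi)(x)$ satisfy
$$
f(z)-f(x)-\langle s_x,z-x\rangle=\tfrac12(z-x)^\top H_\psi(z-x)>0\qquad(x\ne z).
$$
Since $\psi$ is a boundary point, $H_\psi y=0$ for some $y\ne0$. The number $\langle s_x,y\rangle$ does not depend on $x$, and we choose the sign of $y$ to make it nonpositive. For small $\tau>0$, Lemma 4.2 applies to the slopes $s_x-\tau y$. This contradicts the finiteness of the gap.

It follows that $\mathcal S$ is the polytope defined by the finitely many inequalities $(z-x)^\top H_\psi(z-x)\ge0$ with $x\ne z$. Otherwise, a segment from $0$ would cross $\partial\mathcal S$ at a point where all of them are strict.

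The nonzero polynomial $\psi\mapsto\det H_\psi$ has degree at most $d$ and vanishes on every facet of $\mathcal S$. It is divisible by the affine equation of each facet, so there are at most $d$ facets. A polytope of dimension $\nu$ has at least $\nu+1$ facets. Hence $\nu\le d-1$. ∎

## 8 Proof of Theorems 3.1 and 3.2

### 8.1 Proof of Theorem 3.1

Half the squared distance to a closed convex set is convex and $1$-smooth. Hence $f:=f_\ell$ lies in $\mathcal F_{\mu,1+\mu}$ with $\mu=1/(8n^2)$, and its minimum is $f(0)=0$. Write $|x|=\max_j\|x^j\|$.

**Step 1: The points.** The unit sphere of block $j$ has a $\frac12$-net $w^j_1,\dots,w^j_Q$ with $Q=5^\ell$, where repetitions are allowed. Every unit vector in that block has inner product at least $\frac78$ with some net point. Hence the convex hull of the net contains the ball of radius $\frac78$.

For $1\le q\le Q$, set $c_q=(w^1_q,\dots,w^n_q)$. Let $Z_q$ consist of the points obtained from $c_q$ by replacing one block with any point of that block's net. Then $f=\mu n/2$ on $Z_q$.

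If $|v|\le\frac78$, replacing block $j$ of $c_q$ by $v^j$ gives a point of $\operatorname{conv}Z_q$. Averaging over $j$ shows that
$$
\Big(1-\frac1n\Big)c_q+\frac vn\in\operatorname{conv}Z_q\qquad\text{whenever }|v|\le\tfrac78.\tag{13}
$$

Let $u_{q,i}$ equal $w^i_q$ in block $i$ and zero elsewhere, and put
$$
x_{q,i}=\Big(1-\frac1n\Big)c_q+\frac3{2n}u_{q,i}.
$$
This point has distance $1/(2n)$ from $K$ and squared norm at least $n-2$. Consequently,
$$
f(x_{q,i})\ge\frac1{8n^2}+\frac\mu2(n-2)=\frac{\mu n}2.\tag{14}
$$

Let $X$ consist of all sets $Z_q$, all points $x_{q,i}$, the origin, and a small simplex about the origin as in Lemma 4.1. Then
$$
|X|\le Q(nQ+n)+d+2\le2n\cdot25^\ell+d+2.
$$
For $\ell=1$, use the net $\{-1,1\}$ with $Q=2$. Then $|Z_q|=d+1$, so $|X|\le5d+4$.

**Step 2: The certified gap.** Let a convex function $g$ agree with $f$ on $X$. Suppose that $|z|\ge72$, and put $y=z/|z|$. Choose $i$ with $\|y^i\|=1$ and $q$ with $\langle y^i,w^i_q\rangle\ge\frac78$. Then
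$$
\big\|\tfrac32w^i_q-\tfrac67y^i\big\|^2\le\tfrac94-\tfrac94+\tfrac{36}{49},
$$
so $|\frac32u_{q,i}-\frac67y|\le\frac67$.

Write $x=x_{q,i}$, so that $|x|\le\frac32$, and define
$$
p=x-\frac6{7n|z|}(z-x).
$$
The point $p$ has the form (13), with
$$
v=\tfrac32u_{q,i}-\tfrac67y+\frac{6x}{7|z|},\qquad|v|\le\frac67+\frac9{7\cdot72}=\frac78 .
$$
By (13) and (14), $g(p)\le\mu n/2\le g(x)$. Since $x$ lies strictly between $p$ and $z$, convexity gives $g(z)\ge g(x)>0$.

For $|z|\le72$, Lemma 4.1 gives $g(z)\ge-72\sqrt n\,Ltd/2$, where $t$ is the radius of the small simplex. Letting $t\downarrow0$ proves the theorem. ∎

### 8.2 Proof of Theorem 3.2

For the upper bound, apply Theorem 3.1. Take $\ell=1$ if $N<125d$, and $\ell=\lfloor\log_{25}(N/(5d))\rfloor$ otherwise. In both cases the certificate has at most $N$ points, and $\ell$ is at least a constant multiple of $\log(N/d)$.

For $N>d^2/16$, the lower bound follows from Theorem 2.1. Assume now that $N\le d^2/16$, and let $f\in\mathcal F_{\mu,L}$ and $|X|=N$. We show that the gap is infinite if $\kappa$ is at most a small multiple of $d^2/\log^2(N/d)$.

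Put $k=\lceil d/4\rceil$ and $r=r_k$. Then $|Y_k|\le d/4$. By (3), choose $\pi(x)\in Y_k$ with $\rho(x,\pi(x))\le2r(x)$. Define
$$
V=\{b_c:c\in Y_k\}^\perp,\qquad V_x=V\cap\{a_z-a_x:\rho(x,z)<r(x)\}^\perp .
$$
Each $V_x$ has dimension at least $d/2$. With $\gamma=10^{-4}$ and $\tau=\sqrt{2\log(2N/(\gamma d))}$, set
$$
\begin{aligned}
\mathcal K&=\{y\in V:|\langle y,b_x-b_{\pi(x)}\rangle|\le2\tau r(x)\text{ for all }x\in X\},\\
\mathcal K_x&=\{u\in V_x:|\langle u,a_z-a_x\rangle|\le\tau\rho(x,z)\text{ for all }z\in X\}.
\end{aligned}
$$
By (G2), each of these sets has Gaussian measure at least $(1-e^{-\tau^2/2})^N\ge e^{-\gamma d}$ in its own subspace.

Let $\xi$ be standard Gaussian in $V$, and let $\xi_x$ be its projection onto $V_x$. By (G3) and chi-square tail bounds, each of the following conditions fails with probability $e^{-\Omega(d)}$:
$$
\|\xi\|\le2\sqrt d,\qquad\|\xi_x\|^2\ge\frac d3,\qquad\operatorname{dist}(\xi,\mathcal K)\le\frac{\sqrt d}{20},\qquad\operatorname{dist}(\xi_x,\mathcal K_x)\le\frac{\sqrt d}{20}.
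$$
For large $d$, fix $\xi$ satisfying all of them for every $x$. Let $y\in\mathcal K$ and $u_x\in\mathcal K_x$ be the points nearest to $\xi$ and $\xi_x$, respectively. Then
$$
\langle u_x,y\rangle\ge\frac d3-\frac d5-\frac d{400}\ge\frac d8 .
$$

Set $v_x=17\tau r(x)u_x/d$. Since $y\perp b_{\pi(x)}$,
$$
\langle b_x-v_x,y\rangle\le\big(2-\tfrac{17}8\big)\tau r(x)<0.
$$
Moreover, $\langle v_x,a_z-a_x\rangle$ vanishes if $\rho(x,z)<r(x)$. Otherwise its absolute value is at most $17\tau^2\rho(x,z)^2/d$.

If $\sqrt\kappa<d/(34\tau^2)$, then (2) and Lemma 4.2, applied to $s_x=\sqrt L(b_x-v_x)$, show that the gap is infinite. Since $\tau^2=O(\log(N/d))$, the lower bound follows. ∎

## 9 Discussion and Conclusions

### 9.1 The role of prior information

The condition number in the stopping test of [1] cannot be dispensed with by redesigning the stencil at comparable cost. With it, $2d+1$ values give a computable gap bound. Without it or other quantitative information on strong convexity or the location of the minimizer, every objective with $\kappa=o(d^2/\log^2d)$ needs $(\frac12+o(1))d^2$ values. This is asymptotically the size of a full quadratic interpolation set, although the objective need not be quadratic or twice differentiable.

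Ill-conditioning can make certification cheaper. In Theorem 3.1, the objective is nearly flat on $K$. The same points $Z_q$ can therefore constrain the slopes at $n$ different points $x_{q,i}$ just outside $K$. Theorem 3.2 shows that no construction obtains the same saving with a condition number of smaller order.

### 9.2 Limitations and future directions

Theorems 2.1 and 3.2 are asymptotic, and their constants have not been optimized. The upper bounds place the points using knowledge of $f$, so they do not account for the cost of finding a certificate. Corollary 2.4 does not cover randomized stopping rules that may err. The functions $f_\ell$ have Lipschitz gradients but are not $C^2$.

For quadratics, Theorems 2.2 and 2.3 give $d^2/2+\Theta(d)$. It remains open to find the exact number, and to decide whether the error term is $O(d)$ for all objectives with bounded condition number.
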